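# An empirical Bayes method for oracle-optimal community detection in degree-corrected block models of large average degree

Claude

*Autonomous unpublished manuscript*

**Abstract.** In a degree-corrected stochastic block model (DC-SBM), the degree of a vertex may say nothing about its community, or nearly everything. We give a polynomial-time algorithm that learns which is the case from the graph. It is told neither the number of communities, nor the block matrix, nor the weight distributions. We compare it with the best estimator that knows all three. Suppose that the block matrix is positive and invertible, that each community carries a fixed share of the total weight, and that the average degree exceeds a constant. Then the expected number of non-isolated vertices that the algorithm misclassifies is within a factor $1+\varepsilon$ of this oracle's, up to an additive power of $\log n$. The weight distributions are otherwise arbitrary and may differ between communities. Invertibility cannot be dropped. When all weights are at least $\sqrt{\log n}$, we also find a necessary and sufficient condition for exact recovery, and attain it without input parameters. This second result allows singular block matrices, provided that the communities are identifiable.

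## 1 Introduction

The DC-SBM [11] gives every vertex a weight, so that a community can contain vertices of very different degrees. Most methods for this model treat the weights as a nuisance. Gulikers, Lelarge and Massoulié [10] remove them by passing to the matrix $\widehat H_{uv}=A_{uv}/(\widehat D_u\widehat D_v)$, where $A$ is the adjacency matrix and $\widehat D_u$ is the observed degree. For logarithmic degrees of limited heterogeneity, they show that its eigenvectors classify almost all vertices.

They also point out what this costs [10, Section 4.3]. In one of their examples the degrees are noise, and $\widehat H$ does better than the Laplacian. In another the degrees identify the communities, and $\widehat H$ discards that information. So the right method seems to depend on a correlation that one can measure only after finding the communities.

We show that no choice has to be made. Under the conditions of Section 2, one algorithm does asymptotically as well, on each model, as the best estimator designed for that model.

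- **Optimal error.** For an invertible block matrix, the algorithm matches the oracle's expected number of errors on non-isolated vertices, up to a polylogarithmic term. The match includes the leading constant. It holds from large constant average degree up to dense graphs, with no condition on the smallest weight (Theorem 3.1).
- **Exact recovery.** For weights at least $\sqrt{\log n}$, exact recovery is possible if and only if an explicit quantity $\mathcal R$ tends to zero. No parameter needs to be known (Theorem 3.2).
- **A limit to adaptation.** For a singular block matrix, no estimator can match the oracle's error for all weight distributions (Theorem 3.3).

The method is an empirical Bayes procedure in the sense of Robbins [15]. Hold out some vertices and label the others. Each held-out vertex then has a vector of neighbour counts. The histogram of these vectors mixes all the communities, but a finite-difference formula separates them. This gives the posterior label of each held-out vertex without estimating any weight.

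Sections 2 and 3 give the model and the results, and Section 4 discusses earlier work and the conditions. Section 5 derives the main theorem from five lemmas. Section 6 contains preliminaries, Section 7 the proofs, and Section 8 open questions.

## 2 Model and notations

Each vertex $u\in V=\{1,\dots,n\}$ has a *type* $(D_u,\sigma_u)$, made of a weight and a label. The types are independent, with a common law $\nu$ on $(0,\infty)\times\{1,\dots,K\}$. Put $\overline D=\mathbb E D_u$ and $N=n\overline D$. Given the types, distinct vertices are joined independently with probability
$$q_{uv}=\frac{D_uD_v}{N}B_{\sigma_u\sigma_v},$$
where $B$ is symmetric. So that these are probabilities, we assume $D_u^2\max_{ij}B_{ij}\le N$.

Both $B$ and $\nu$ may depend on $n$. For instance, $\nu$ may be the empirical law of a prescribed sequence of types. Define
$$\pi_i=\frac{\mathbb E[D_u\mathbf 1_{\sigma_u=i}]}{\overline D},\qquad M_i=\sum_jB_{ij}\pi_j,\qquad T_{ij}=\frac{B_{ij}\pi_j}{M_i},\qquad \lambda_u=D_uM_{\sigma_u}.$$
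Asymptotically, $\lambda_u$ is the expected degree of $u$. The row $T_i$ is the law of the label of a neighbour of a vertex in community $i$.

For fixed $\kappa>0$, call the model *$\kappa$-regular* if
$$2\le K\le1/\kappa,\qquad \kappa\le B_{ij}\le1/\kappa,\qquad \pi_i\ge\kappa,\qquad \|T_i-T_j\|_1\ge\kappa\quad(i\ne j).\tag{2.1}$$
The last requirement is the identifiability condition of [10].

For an estimator $\widehat\sigma$, let $\operatorname{err}(\widehat\sigma)$ be the number of misclassified non-isolated vertices, minimized over renamings of the labels. The oracle risk is
$$\mathrm{OPT}=\inf_{\widehat\sigma}\mathbb E\operatorname{err}(\widehat\sigma).$$
The infimum is over all maps from graphs to $\{1,\dots,K\}^V$. They may depend on $B$ and $\nu$, and need not be efficiently computable.

For a vector $x$ of non-negative integers, write $|x|=\sum_ax_a$, $x!=\prod_ax_a!$ and $p^x=\prod_ap(a)^{x_a}$. Let $\operatorname{Mu}(x;p)=|x|!\,p^x/x!$ and $\operatorname{Po}(k;\lambda)=e^{-\lambda}\lambda^k/k!$. The degree histogram of community $i$ is
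$$g_i(k)=n\,\mathbb E\big[\mathbf 1_{\sigma_u=i}\operatorname{Po}(k;\lambda_u)\big].$$
For laws $p=(p_1,\dots,p_K)$ on a finite alphabet, put
$$\mathcal R_k(p)=\sum_{|x|=k}\Big(\sum_ig_i(k)\operatorname{Mu}(x;p_i)-\max_i g_i(k)\operatorname{Mu}(x;p_i)\Big).$$
This is the least error, under prior weights $g_i(k)$, of a rule that guesses $i$ from $k$ samples of $p_i$. Finally, set
$$\mathcal R_k=\mathcal R_k(T),\qquad \mathcal R=\sum_{k\ge1}\mathcal R_k\le n .$$

## 3 Main results

Put $J=\lceil\log^4n\rceil$ and $\Lambda=\exp((\log\log n)^2)$. Besides the graph, the first algorithm takes an integer $\ell\ge2$, which sets its accuracy. It uses three procedures.

**Rough$(U)$** computes a first partition of the graph induced on $U$.

1. Let $\widehat D_u$ be the degrees in this graph, $\widehat N$ their sum, and $\mu_u=\widehat D_u/\widehat N$. Put $L=\min(\widehat N/n,\log n)^{1/20}$ and
$$\|\Phi\|_\square=\max_{x,y\in[-1,1]^U}\Big|\sum_{u,v}\mu_u\mu_v\Phi_{uv}x_uy_v\Big|.$$
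2. Among symmetric $\Phi$ with entries in $[0,L]$, minimize $\|\widehat N\widehat H-\Phi\|_\square$ up to a factor $2$ and an additive $1/n$.
3. View the rows of $\Phi\operatorname{diag}(\mu)\Phi$ as points of $L^2(\mu)$. While some row has unassigned vertices of $\mu$-mass at least $1/L$ within distance $2/L$, make a cluster of all unassigned vertices within distance $4/L$ of it. Add the remaining vertices to the first cluster.

Step 2 is done by semidefinite programming. By Grothendieck's inequality, the semidefinite relaxation of $\|\cdot\|_\square$ is within a factor $2$ of that norm [3].

**Bayes$(F)$** labels a set $F$ of vertices. Each $u\in F$ holds a count vector $X_u$ over a finite alphabet. Write $k_u=|X_u|$.

1. Pick $u$ with probability proportional to $k_u\mathbf 1_{k_u\ge2K}$, and draw $2K$ of its letters without replacement. Let $\widehat S$ be the law of the resulting word. Among probability vectors on the grid of mesh $1/\lceil\Lambda\rceil$, find $\widehat\omega,\widehat p_1,\dots,\widehat p_K$ minimizing $\|\widehat S-\sum_i\widehat\omega_i\widehat p_i^{\otimes2K}\|_1$.
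2. Let $Y(x)=\#\{u\in F:X_u=x\}$. For $1\le|x|\le\log^2n$, put $h=\min(|x|,K-1)$ and fix $y\le x$ with $|y|=h$. Let $(\widehat c_{iz})$ be the pseudoinverse of the matrix $(\widehat p_j^{\,z})_{|z|=h,\,j\le K}$, and set
$$\widehat f_i(x)=\widehat p_i^{\,y}\sum_{|z|=h}\widehat c_{iz}\,\frac{(x-y+z)!}{x!}\,Y(x-y+z).\tag{3.1}$$
Give all vertices with $X_u=x$ the label that maximizes $\widehat f_i(x)$.
3. If $k_u>\log^2n$, give $u$ the label that minimizes $\|X_u/k_u-\widehat p_i\|_1$. If $k_u=0$, give it label $1$.

**Level$_t(U)$** gives each vertex of $U$ a label, and a message in a finite alphabet $\mathcal A_t$. It uses a reference partition $\tau$, but only to name the communities.

For $t=0$, run Rough$(U)$ and rename its labels to maximize the degree-weighted agreement with $\tau$. The message is the label.

For $t\ge1$, place each vertex of $U$ independently and uniformly in one of $J$ folds. For each fold $F$:

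1. Call Level$_{t-1}(U\setminus F)$. Replace each message, independently with probability $1/J$, by a uniform letter of $\mathcal A_{t-1}$.
2. For $u\in F$, let $X_u$ count the messages of its neighbours in $U\setminus F$. Run Bayes$(F)$. Rename its labels to maximize the $k_u$-weighted agreement with $\tau$.
3. The message of $u$ is its label, together with $X_u$ if $k_u\le\ell+K$.

> **Algorithm 1.** Let $\tau$ be the output of Rough$(V)$, and take $K$ to be its number of clusters. Run Level$_\ell(V)$ independently $\lceil\log n\rceil$ times. Each vertex takes its label from the first run in which its top-level fold contains none of its neighbours. If there is no such run, it uses run $1$.

For fixed $\ell$ and $K$, this takes polylogarithmically many semidefinite programs and $n^{2+o(1)}$ other operations.

**Theorem 3.1.** *For each $\kappa>0$ there is $d_0$ such that the following holds, uniformly over $\kappa$-regular models with $\|B^{-1}\|\le1/\kappa$ and $\overline D\ge d_0$.*

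*(a) Let $\varepsilon>0$ and fix $\ell\ge\ell_0(\varepsilon,\kappa)$. There is $b=b(\ell,\kappa)$ such that, for large $n$, Algorithm 1 satisfies*
$$\mathbb E\operatorname{err}(\widehat\sigma)\le(1+\varepsilon)\,\mathrm{OPT}+\log^bn .$$

*(b) If $\overline D\to\infty$, then $\ell=2$ suffices. Both $\mathbb E\operatorname{err}(\widehat\sigma)$ and $\mathrm{OPT}$ then equal $(1+o(1))\mathcal R+O(\log^bn)$.*

*Remark.* By uniformity and a diagonal argument, one slowly growing sequence $\ell(n)$ works for all $\kappa$. The algorithm then has no input but the graph, and (a) reads $(1+o(1))\mathrm{OPT}+n^{o(1)}$.

One more step gives exact recovery. Put $k_1=\lceil\log^{1/3}n\rceil$.

> **Algorithm 2.** Split $V$ into $J$ random folds. For each fold $F$:
>
> 1. Run Algorithm 1 with $\ell=2$ on $V\setminus F$. Rename its labels to maximize the degree-weighted agreement with Rough$(V)$.
> 2. In this labelled graph, let $\widehat T_{ij}$ be the fraction of edge ends in class $i$ whose other end is in class $j$. Let $\widehat n_i(k)$ count the vertices of class $i$ and degree $k$. Put $\widehat g_i(k)=\widehat n_i(k)$ if $\widehat n_i(k)\ge\Lambda$, and $\widehat g_i(k)=1/\Lambda$ otherwise.
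> 3. For $u\in F$, let $x$ count the labels of its neighbours outside $F$. If $|x|\ge k_1$, give $u$ the label that maximizes $\widehat g_i(|x|)\widehat T_i^{\,x}$. Otherwise give it the label that maximizes $\widehat n_i(2k_1)$.

**Theorem 3.2.** *Consider $\kappa$-regular models in which all weights are at least $\sqrt{\log n}$. The matrix $B$ may be singular. If $\mathcal R\to0$, then with probability tending to one Algorithm 2 recovers all labels, up to renaming. If $\mathcal R\not\to0$, no estimator does so, even one that knows $B$ and $\nu$.*

**Theorem 3.3.** *Fix a singular symmetric matrix $B$ with positive entries, and a positive probability vector $\pi$. There are two sequences of laws $\nu^\pm$, with weight shares tending to $\pi$, with $\overline D\to\infty$ and with $\mathrm{OPT}=O(n^{1/4})$, that have the following property. For some $c>0$ and all large $n$, every estimator satisfies $\mathbb E\operatorname{err}\ge\mathrm{OPT}+cn^{1/4}$ under at least one of them.*

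## 4 Discussion

### 4.1 Methods that remove the degrees

Gao, Ma, Zhang and Zhou [8] determine the minimax error in assortative DC-SBMs, up to a factor $1+o(1)$ in the exponent. Their rule depends on the neighbour counts only through their proportions. This suits the worst case, where the degrees are uninformative. On a given model it can be far from optimal.

For example, take $\pi_1=\pi_2$, $B_{11}=B_{22}=1+\theta$ and $B_{12}=1-\theta$, with $\theta>0$ small and fixed. Let $\lambda_u/\log n$ have any law on $[2,3]\cup[100,200]$ in community 1, and any law on $[20,30]$ in community 2. A majority vote of the neighbours makes $n^{1-O(\theta^2)}$ errors, even with their true labels. But cutting the degrees at $10\log n$ and $60\log n$ shows that $\mathcal R\to0$. So Algorithm 2 recovers every label, without being told these intervals.

Arts [4] proves exact recovery by profile likelihood in a Poisson DC-SBM, at logarithmic degrees, when an explicit constant exceeds one. The criterion of Theorem 3.2 uses the full joint law of weight and label. It is also necessary, model by model.

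### 4.2 Methods that use the degrees

Zhu, Yan and Moore [19] proposed giving each community its own degree distribution, and showed experimentally that parametric fits of this kind help. Theorem 3.1 is a nonparametric optimality result for that idea.

Without degree correction, the exact recovery threshold is due to Abbe and Sandon [1], who also attain it with unknown parameters [2]. In that model, at logarithmic degrees, $\mathcal R=n^{1-I+o(1)}$, where $I$ is their minimal Chernoff–Hellinger divergence. Mossel, Neeman and Sly [14] give a necessary and sufficient criterion for two symmetric communities. Recent optimal procedures for the general uncorrected model are in [12, 18].

At constant degree, optimal accuracy is known for two symmetric communities [13, 17], and for more general block models with a strong signal [6]. These works concern finitely many vertex types. Here the unknown law $\nu$ is infinite-dimensional, and rare weights may account for most of the risk.

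### 4.3 Sources of the ingredients

Formula (3.1) is modelled on Robbins' formula for Poisson mixtures [15]. Grothendieck's inequality was applied to sparse block models by Guédon and Vershynin [9]. The matrix $\widehat H$ and the clustering by balls come from [10]. For the identification of mixtures from grouped samples, see [16]. Refinement on held-out vertices is used in [8, 14]. The comparison of noisy and exact boundary labels on a tree follows the strategy of [13].

### 4.4 Interpretation of the conditions

Isolated vertices cannot be counted in Theorem 3.1. Vertices of negligible weight can be moved between communities without visibly changing the graph, and only the oracle knows where they are.

For singular $B$, the same problem affects vertices of degree one. So the rank of $B$, which plays no role in the consistency theorem of [10], decides whether the oracle can be matched.

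Some lower bound on $\overline D$ is probably unavoidable in polynomial time. With five or more communities, there are constant-degree models in which exhaustive search finds the communities better than chance [5], and no efficient method is known to do so.

## 5 Outline of proof of main theorem

**Conventions.** Positive constants $c,C$ depend only on $\kappa$ and may change from line to line. Terms $O(\cdot)$ and $o(1)$ may also depend on $\ell$. So may $\operatorname{plog}$, which stands for a fixed power of $\log n$. "W.o.p." means with probability $1-n^{-\omega(1)}$, so such statements hold simultaneously for all calls of the procedures. We fix a small $\eta_0(\kappa)$, and then a large $d_0(\kappa)$.

Put $k_0=1$ if $\|B^{-1}\|\le1/\kappa$, and $k_0=K-1$ otherwise. The lemmas hold for all $\kappa$-regular models with $\overline D\ge d_0$.

**Lemma 5.1.** *W.o.p., every call of Rough finds $K$ clusters. Up to renaming, its misclassified vertices have total degree and total weight at most $CN\min(\overline D,\log n)^{-1/4}$.*

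The partition $\tau$ depends on the whole graph. We therefore analyse an *ideal* run, which knows $K$ and renames against $\sigma$ instead of $\tau$. In an ideal run, a call on $U$ uses only edges inside $U$. We show later that the real run coincides with an ideal one.

The *decoding error* of messages $(m_v)_{v\in U}$ is
$$\min_\psi\frac1N\sum_{v\in U}D_v\mathbf 1_{\psi(m_v)\ne\sigma_v},$$
where $\psi$ ranges over maps from letters to labels. For a fold $F$, let $m_v$ be the messages after the random replacements, and put
$$p_i(a)=\frac{\sum_{v\in U\setminus F}D_vB_{i\sigma_v}\mathbf 1_{m_v=a}}{\sum_{v\in U\setminus F}D_vB_{i\sigma_v}}.\tag{5.1}$$
The next lemma says that Bayes$(F)$ makes optimal use of the messages it receives.

**Lemma 5.2.** *Suppose that the call on $U\setminus F$ has decoding error $\eta\le\eta_0$. W.o.p., all $u\in F$ with $k_u>\log^2n$ are labelled correctly. For $k_0\le k\le\log^2n$, the number of wrong labels in $F$ with $k_u=k$ is at most*
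$$(1+o(1))\,\mathcal R_k(p)/J+\operatorname{plog}.$$
*Moreover, $\mathcal R_k(p)\le(1+o(1))e^{C\eta k}\mathcal R_k$ for these $k$.*

Put $r=\max(\mathcal R/N,\,n^{-1/10})$. Then $r\le1/d_0$ for large $n$.

**Lemma 5.3.** *W.o.p., every call at a level $t\ge1$ has decoding error at most $Cr^{1/3}$. Its wrongly labelled vertices with $k_u>\ell+K$ have total weight at most $Cne^{-c\ell}+\operatorname{plog}$. W.o.p., the real run coincides with the ideal run for a renaming of $\sigma$ determined by $\tau$.*

When $r$ is small, the labels of the neighbours are as good as known. Otherwise their uncertainty matters, and we compare with a random tree. Its root has label $i$ and $k$ children with probability $g_i(k)/n$. The children of a vertex with label $i$ have independent labels of law $T_i$. A non-root vertex with label $j$ has $k$ children with probability
$$g_j^*(k)=\frac{(k+1)g_j(k+1)}{M_j\pi_jN}\le\frac{C(k+1)}{\overline D}.\tag{5.2}$$

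Explore this tree from the root. Stop at depth $\ell$, and at any vertex with more than $\ell+K$ children. Reveal the labels of the vertices where the exploration stops, and call the other explored vertices *inner*. Let $\mathcal R^{(\ell)}$ be $n$ times the probability that the root is non-isolated and that the best guess of its label is wrong.

**Lemma 5.4.** *W.o.p., every top-level fold satisfies*
$$\sum_{k_0\le k\le\log^2n}\mathcal R_k(p)\le\mathcal R^{(\ell)}+(Ce^{-c\ell}+o(1))n.$$

**Lemma 5.5.** *We have $\mathrm{OPT}\ge(1-o(1))\mathcal R-\operatorname{plog}$ and $\mathrm{OPT}\ge\mathcal R^{(\ell)}-o(n)$.*

*Proof of Theorem 3.1.* In one run, let $\mathcal E$ count the wrong top-level labels with $k_u\ge k_0$. Since $\ell\ge2$, Lemmas 5.2 and 5.3 give, w.o.p.,
$$\mathcal E\le(1+o(1))\sum_{k\ge1}e^{Cr^{1/3}k}\mathcal R_k+\operatorname{plog}.$$
Split the sum at $k=r^{-1/4}$. The first part is at most $(1+Cr^{1/12})\mathcal R$. By (6.1) below, the second is at most $Cn\exp(-cr^{-1/4})\le Cr\mathcal R+1$. Together with Lemma 5.4, this gives the two bounds
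$$\mathbb E\mathcal E\le(1+Cr^{1/12}+o(1))\mathcal R+\operatorname{plog},\tag{5.3}$$
$$\mathbb E\mathcal E\le\mathcal R^{(\ell)}+(Ce^{-c\ell}+o(1))n.\tag{5.4}$$

Given the graph and the types, the runs are independent and identically distributed. A vertex of degree above $2\log^2n$ is w.o.p. correct in all of them. Any other vertex shares its fold with a neighbour with probability at most $\alpha=2\log^2n/J=o(1)$. When it does not, $k_u$ is its full degree. So the expected number of final errors among vertices of degree at least $k_0$ is at most
$$\sum_{s\ge0}\alpha^s\,\mathbb E\mathcal E+n\alpha^{\log n}+o(1)=(1+o(1))\,\mathbb E\mathcal E+o(1).\tag{5.5}$$

In the theorem, $k_0=1$. If $\overline D\to\infty$, then $r\to0$, and (b) follows from (5.3), (5.5) and Lemma 5.5.

For (a), choose $r_0$ with $Cr_0^{1/12}\le\varepsilon/2$. If $r\le r_0$, argue in the same way. If $r>r_0$, then $\mathcal R>r_0N\ge r_0n$ for large $n$, so $\mathrm{OPT}\ge r_0n/2$. Now use (5.4) and the second bound of Lemma 5.5, with $\ell$ so large that $Ce^{-c\ell}\le\varepsilon r_0/4$. ∎

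## 6 Algebraic and probabilistic preliminaries

Write $f_i(x)=g_i(|x|)\operatorname{Mu}(x;T_i)$. By (2.1), $\sum_a\sqrt{T_{ia}T_{ja}}\le e^{-c}$ for $i\ne j$. Hence, for any $i\ne j$,
$$\sum_{|x|=k}\min(f_i(x),f_j(x))\le\mathcal R_k\le\sum_{i'\ne j'}\sum_{|x|=k}\sqrt{f_{i'}(x)f_{j'}(x)}\le Cne^{-ck}.\tag{6.1}$$

**Lemma 6.1.** *Let $p_1,\dots,p_K$ be laws on an alphabet of size $O(1)$, at mutual distance at least $c$, and let $\omega_i\ge c$. Suppose that laws $\widehat p_i$ and weights $\widehat\omega_i$ satisfy*
$$\Big\|\sum_{i\le K}\omega_ip_i^{\otimes2K}-\sum_{i\le K}\widehat\omega_i\widehat p_i^{\otimes2K}\Big\|_1\le\zeta=o(1).$$
*Then, after reordering, $\widehat p_i=p_i+O(\zeta^{1/(2K)})$.*

*Proof.* On the simplex, $G(p)=\prod_j\|p-\widehat p_j\|_2^2$ is a linear function of $p^{\otimes2K}$ with coefficients $O(1)$. It vanishes at every $\widehat p_j$, so $\sum_i\omega_iG(p_i)=O(\zeta)$. Thus each $p_i$ is within $O(\zeta^{1/(2K)})$ of some $\widehat p_j$. Since the $p_i$ are separated, this matching is a bijection. ∎

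**Lemma 6.2.** *For $|x|=k$, let $\varphi_i(x)=\gamma_i\operatorname{Mu}(x;p_i)$ and $\varphi=\sum_i\varphi_i$. Suppose that $\sum_{|z|=h}c_{iz}p_j^z=\mathbf 1_{i=j}$. Then, for $y\le x$ with $|y|=h$,*
$$\varphi_i(x)=p_i^y\sum_{|z|=h}c_{iz}\frac{(x-y+z)!}{x!}\varphi(x-y+z).$$

*Proof.* The right side equals $\frac{k!}{x!}\,p_i^y\sum_j\gamma_jp_j^{x-y}\sum_zc_{iz}p_j^z$. ∎

For $\gamma\in(0,\infty)^K$ and probability vectors $m_1,\dots,m_k$, let $\mathrm{BP}_\gamma(m_1,\dots,m_k)$ be the probability vector whose $i$-th entry is proportional to $\gamma_i\prod_a(Tm_a)_i$.

Consider families $Q=(Q_1,\dots,Q_K)$ of laws on probability vectors. Let $W(Q,Q')$ be the maximum over $j$ of the $\ell^1$-Wasserstein distance between $Q_j$ and $Q'_j$. Call $Q$ *good* if $\mathbb E_{Q_j}\|m-e_j\|_1\le\eta_1$ for all $j$. Here $e_j$ is the $j$-th unit vector and $\eta_1(\kappa)$ is a small constant.

**Lemma 6.3.** *Let $Q,Q'$ be good, and fix $i$. Let $m_1,\dots,m_k$ be independent with law $\sum_jT_{ij}Q_j$, and define $m'_1,\dots,m'_k$ likewise from $Q'$. They can be coupled so that*
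$$\gamma_i\,\mathbb E\|\mathrm{BP}_\gamma(m)-e_i\|_1\le Ce^{-ck}\|\gamma\|_\infty,$$
$$\gamma_i\,\mathbb E\|\mathrm{BP}_\gamma(m)-\mathrm{BP}_\gamma(m')\|_1\le Ce^{-ck}\|\gamma\|_\infty W(Q,Q').$$

*Proof.* The entries of $Tm_a$ lie in $[c,1]$. For $j\ne i$ and small $\eta_1$,
$$\mathbb E\sqrt{(Tm_a)_j/(Tm_a)_i}\le\sum_l\sqrt{T_{il}T_{jl}}+C\eta_1\le e^{-c},$$
and likewise for $m'_a$. Every positive probability vector $\xi$ satisfies $1-\xi_i\le\sum_{j\ne i}\sqrt{\xi_j/\xi_i}$. The first bound follows by independence.

For the second, take the pairs $(m_a,m'_a)$ independent, with $\mathbb E\|m_a-m'_a\|_1\le W(Q,Q')$. Replace the arguments one at a time. When replacing $m_a$, let $\xi$ be the output with the $a$-th factor omitted.

Each coordinate $j\ne i$ changes by at most $C\xi_j\|m_a-m'_a\|_1$. So the whole output changes by at most $C(1-\xi_i)\|m_a-m'_a\|_1$. These two factors are independent, and $\gamma_i\mathbb E(1-\xi_i)\le Ce^{-c(k-1)}\|\gamma\|_\infty$ as above. Summing over $a$ proves the claim. ∎

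We also use three standard facts.

- **Bernstein's inequality** implies that a sum $Z$ of independent variables in $[0,\operatorname{plog}]$ satisfies $|Z-\mathbb EZ|\le\operatorname{plog}\cdot(\sqrt{\mathbb EZ}+1)$ w.o.p.
- **Finner's inequality** [7]. Let $h_u\ge0$ be functions of independent variables, each variable affecting at most two of the functions. Then $\mathbb E\prod_uh_u\le\prod_u(\mathbb Eh_u^2)^{1/2}$. In particular, Chernoff bounds hold for sums of such indicators, with the exponent halved.
- **Poisson approximation.** Let $Z$ be a sum of independent Bernoulli variables, whose parameters $q_v$ have sum $\lambda$ and maximum $q\le1/2$. Its law is within total variation $\sum_vq_v^2$ of the Poisson law. Moreover, when the error term is small,
$$\mathbb P(Z=x)=\operatorname{Po}(x;\lambda)\big(1+O(q\lambda+qx+x^2q/\lambda)\big).\tag{6.2}$$
Indeed, the left side is $\prod_v(1-q_v)$ times the $x$-th elementary symmetric polynomial in the numbers $q_v/(1-q_v)$.

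## 7 Proofs

All weights are at most $C\sqrt N$. By Bernstein's inequality, w.o.p. community $i$ has weight $\pi_iN(1\pm n^{-1/5})$ for every $i$. We then call the types *typical*.

Likewise, w.o.p., community $i$ has weight $\pi_iN(1+O(1/J))$ in every set $U$ used by the algorithm, and weight $(1+o(1))\pi_iN/J$ in every fold. W.o.p. all degrees are at most $C\sqrt N$.

Call $u$ *light* if $D_u\le\log^3n$. For any other vertex, the probability of a count $k_u\le\log^2n$ is at most $e^{-c\log^3n}$, and so is the corresponding Poisson probability. We omit such terms.

### 7.1 The lemmas of Section 5

*Proof of Lemma 5.1.* Put $\delta=\min(\overline D,\log n)^{-1/2}$. Bernstein's inequality and a union bound over at most $4^n$ pairs of sign vectors give, w.o.p.,
$$\max_{x,y\in[-1,1]^U}\Big|\sum_{u,v}(A_{uv}-q_{uv})x_uy_v\Big|\le C\sqrt{nN}\le C\delta N.$$
The diagonal terms contribute only $C\sqrt N$. Taking $y=\mathbf 1$ shows that $\sum_u|\widehat D_u-\lambda_u|\le C\delta N$. Hence $L$ is of order $\delta^{-1/10}$, and
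$$\|\widehat N\widehat H-P\|_\square\le C\delta,\qquad\text{where}\quad P_{uv}=\Big(\sum_i\pi_iM_i\Big)\frac{B_{\sigma_u\sigma_v}}{M_{\sigma_u}M_{\sigma_v}}.$$
For large $d_0$, the matrix $P$ is feasible in Step 2. So $\|\Phi-P\|_\square\le C\delta$.

Regard these matrices as integral operators on $L^2(\mu)$. The difference $\Phi-P$ has norm at most $C\delta$ from $L^\infty$ to $L^1$, and at most $L$ from $L^1$ to $L^\infty$. By Riesz–Thorin interpolation, its norm on $L^2$ is at most $C\sqrt{\delta L}$. Therefore
$$\|\Phi^2-P^2\|_{\mathrm{HS}}^2\le C\delta L^3\le CL^{-7}.$$

The rows of $P^2$ agree within each community. Those of communities $i\ne j$ differ by $P^2z$, where
$$z=\frac{\mathbf 1_{\sigma=i}}{\mu(\sigma=i)}-\frac{\mathbf 1_{\sigma=j}}{\mu(\sigma=j)}.$$
By (2.1), $\|Pz\|\ge c$ and $\|z\|\le C$. So $\|P^2z\|\ge\|Pz\|^2/\|z\|\ge c$.

Call a vertex *central* if its rows in $\Phi^2$ and $P^2$ are within distance $1/L$. The other vertices have mass at most $CL^{-5}<1/L$. Thus every ball selected in Step 3 contains an unassigned central vertex. The resulting cluster contains all central vertices of that community, and none from another community.

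As long as some community has no cluster, any of its central vertices can be selected. So there are exactly $K$ clusters, and the misclassified mass is at most $CL^{-5}\le C\sqrt\delta$. The bound on $\sum_u|\widehat D_u-\lambda_u|$ transfers this to the weights. ∎

*Proof of Lemma 5.2.* Condition on the types, the folds, the graph on $U\setminus F$ and the messages. The counts $X_u(a)$, for $u\in F$, are then independent sums of Bernoulli variables. Their means are $\lambda'_up_{\sigma_u}(a)$, where $\lambda'_u=\lambda_u(1+O(1/J))$.

The random replacements ensure that $1/p_i(a)=O(J)$ w.o.p. Hence (6.2) gives, for light $u$ and $|x|\le\log^2n$,
$$\mathbb P(X_u=x)=(1+O(n^{-1/3}))\operatorname{Po}(|x|;\lambda'_u)\operatorname{Mu}(x;p_{\sigma_u}).\tag{7.1}$$

Let $\psi$ be an optimal decoder, and let $\psi p_i$ be the image of $p_i$ under it. Then
$$\|\psi p_i-T_i\|_1\le C\eta+O(1/J).\tag{7.2}$$
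In particular, the $p_i$ are at mutual distance at least $c$. Also, $\psi p_i\le(1+C\eta+O(1/J))T_i$ entrywise. Decoding each letter and then applying the rule that is optimal for $T$ proves the last claim of the lemma.

*Step 1: the laws $p_i$.* Before normalization, $\widehat S$ is a sum of independent vectors, the one for $u$ having norm at most $k_u$. If $X_u$ were Poisson, that vector would have mean $\mathbb E[k_u\mathbf 1_{k_u\ge2K}]\,p_{\sigma_u}^{\otimes2K}$.

For $D_u\le N^{1/10}$, the law of $X_u$ is within total variation $CD_u^2N^{-1/2}$ of Poisson. For larger weights, $X_u/k_u=p_{\sigma_u}+O(N^{-1/25})$ w.o.p. The sum has total mass of order $N/J$, and its terms are w.o.p. at most $C\sqrt N$. Bernstein's inequality therefore gives, w.o.p.,
$$\Big\|\widehat S-\sum_i\omega_ip_i^{\otimes2K}\Big\|_1\le n^{-c}$$
for some probability vector $\omega$. We have $\omega_i\ge c$, because the vertices with $k_u<2K$ account for mass at most $2K|F|\le CN/(Jd_0)$.

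By Lemma 6.1, after reordering, $\widehat p_i=p_i+O(\Lambda^{-c})$. This error is smaller than every power of $1/\log n$. W.o.p., each vertex with $k_u>\log^2n$ has $X_u/k_u=p_{\sigma_u}+o(1)$, so it is labelled correctly.

*Step 2: separating the histogram.* Fix $k_0\le k\le\log^2n$, and let $h=\min(k,K-1)$. There are homogeneous polynomials $G_i$ of degree $h$, with coefficients at most $C$, such that $G_i(T_j)=\mathbf 1_{i=j}$.

- If $h=K-1$, take a product of linear forms, each equal to $1$ at $T_i$ and to $0$ at one other row.
- If $h<K-1$, then $T$ has a bounded inverse. Take a linear form, and multiply it by a power of the sum of the coordinates.

By (7.2), the matrix $(G_i(\psi p_j))_{i,j}$ is close to the identity. Hence $(p_j^z)_{z,j}$ has a left inverse of norm $O(1)$. Its pseudoinverse $(c_{iz})$ is therefore $O(1)$, and $\widehat c_{iz}=c_{iz}+O(\Lambda^{-c})$.

Apply Lemma 6.2 with $\gamma_i=\sum_{u\in F,\,\sigma_u=i}\operatorname{Po}(k;\lambda'_u)$. Let $Y_i(x)$ count the vertices of community $i$ with $X_u=x$. By (7.1) and Bernstein's inequality, w.o.p.,
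$$|Y_i(x)-\varphi_i(x)|\le O(n^{-1/3})\varphi_i(x)+\operatorname{plog}\cdot\big(\sqrt{\varphi_i(x)}+1\big).$$
The ratios of factorials in (3.1) are at most $\operatorname{plog}$. Since $1/p_i(a)=O(J)$, we also have $\varphi(x-y+z)\le\operatorname{plog}\cdot\varphi(x)$. It follows that
$$|\widehat f_i(x)-\varphi_i(x)|\le\operatorname{plog}\cdot\big(\Lambda^{-c}\varphi(x)+\sqrt{\varphi(x)}+1\big)\le\frac{\varphi(x)}{\log n}+\operatorname{plog}.$$

*Step 3: counting errors.* Let $j$ be the label chosen at $x$, and omit the argument $x$. Then
$$\varphi-\varphi_j\le\varphi-\max_i\varphi_i+\frac{2\varphi}{\log n}+\operatorname{plog}.$$
If $j$ does not maximize $\varphi_i$, then $\varphi\le K(\varphi-\varphi_j)$, so the term $2\varphi/\log n$ can be absorbed on the left. Whether or not $j$ is a maximizer, we obtain
$$\sum_{i\ne j}Y_i\le(1+o(1))\big(\varphi-\max_i\varphi_i\big)+\operatorname{plog}.$$
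There are at most $\operatorname{plog}$ values of $x$. Bernstein's inequality over the types and folds gives $\gamma_i\le(1+o(1))g_i(k)/J+\operatorname{plog}$ w.o.p. Summing over $x$ proves the stated bound, up to renaming.

By this bound and (6.1), for small $\eta_0$, the wrong labels in $F$ carry total $k_u$ at most
$$K|F|+\sum_kk\,Cne^{-ck}/J+\operatorname{plog}\le CN/(Jd_0).\tag{7.3}$$
Each community carries at least $cN/J$. So the renaming step chooses the correct permutation. ∎

*Proof of Lemma 5.3.* We use induction on the level. By Lemma 5.1, the decoding error at level $0$ is at most $\eta_0$. Suppose that this holds at level $t-1$.

Let $\mathcal E_k$ count the wrong labels with $k_u=k$ in a call at level $t$. For $k_0\le k\le\log^2n$, Lemma 5.2 and the bound $\mathcal R_k\le\sqrt{\mathcal R\cdot Cne^{-ck}}$ give
$$\mathcal E_k\le C\sqrt{\mathcal Rn}\,e^{-ck}+\operatorname{plog}.$$

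Let $1\le s\le\operatorname{plog}$. For a large constant $C$, the event $k_u<D_u/C$ has probability at most $e^{-cD_u}$. By Bernstein's inequality in each fold, the vertices with $D_u>s+Ck_u$ have total weight at most $Cne^{-cs}+\operatorname{plog}$. So, for any $k'\ge k_0$, the wrong labels with $k_u\ge k'$ have total weight at most
$$C\sqrt{\mathcal Rn}\sum_{k\ge k'}(s+k)e^{-ck}+Cne^{-cs}+\operatorname{plog}.$$
The choice $k'=\ell+K+1$, $s=\ell$ proves the second claim. The choice $k'=k_0$, $s=C\log(1/r)$ gives the bound $CNr^{1/3}$.

A vertex with $k_u=k<k_0$ reveals $k$ in its message. Decode it as the label that maximizes $g_i(k+1)$. For any other label $j$, the vertices of community $j$ with $k_u=k$ have total weight at most $Cg_j(k+1)+\operatorname{plog}$ w.o.p. This uses the identity $\lambda\operatorname{Po}(k;\lambda)=(k+1)\operatorname{Po}(k+1;\lambda)$. Since $k<K$, (6.1) gives $g_j(k+1)\le C\mathcal R_{k+1}\le CNr$.

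The decoding error is therefore at most $Cr^{1/3}$. This is at most $\eta_0$ for large $d_0$, which completes the induction.

It remains to compare with the real run. By Lemma 5.1, $\tau$ agrees with one renaming of $\sigma$ outside a set of total degree at most $CNd_0^{-1/4}$. The folds are chosen independently of this set, so w.o.p. its part in each fold has total degree at most $CNd_0^{-1/4}/J$. By (7.3), and by Lemma 5.1 at level $0$, renaming against $\tau$ has the same effect as renaming against that version of $\sigma$. A union bound over the $K!$ possible ideal runs finishes the proof. ∎

*Proof of Lemma 5.4.* We may assume that $\ell$ exceeds a large constant, since the sum is at most $n$.

For a family $Q$, define $\mathcal TQ$ as follows. Given $i$, draw $k$ from $g_i^*$, draw $m_1,\dots,m_k$ independently from $\sum_jT_{ij}Q_j$, and output $\mathrm{BP}_{g^*(k)}(m_1,\dots,m_k)$.

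Sum Lemma 6.3 over $k$ and use (5.2). For good $Q,Q'$ and large $d_0$, we get
$$\mathbb E_{(\mathcal TQ)_i}\|m-e_i\|_1\le\eta_1/2,\qquad W(\mathcal TQ,\mathcal TQ')\le\tfrac12W(Q,Q').\tag{7.4}$$
By the same lemma, replacing the output by $e_i$ when $k>\ell+K$ moves $\mathcal TQ$ by at most $Ce^{-c\ell}$.

Start from the point masses $Q^{(0)}_j=\delta_{e_j}$, and apply this modified map $t$ times to obtain $Q^{(t)}$. Then $Q^{(t)}_j$ is the law, given label $j$, of the normalized likelihood vector of an explored subtree of depth $t$. By (7.4), all the families $Q^{(t)}$ are good.

Next, turn the messages of the algorithm into probability vectors, recursively. A message consisting only of a label $i$ becomes $e_i$. A message containing $k$ letters becomes $\mathrm{BP}_{g^*(k)}$ applied to the vectors of those letters. For a call on $U$, let $Q_j^U$ be the law of this vector at a vertex of community $j$, chosen proportionally to its weight. At level $0$ this family is good, by Lemma 5.1.

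Fix a fold and a vector $x$ with $|x|=k\le\ell+K$. By (7.1) and Bernstein's inequality, the vertices of community $j$ in that fold with $X_u=x$ have total weight
$$\frac{\pi_jN}{J}\big(g_j^*(k)\operatorname{Mu}(x;p_j)+o(1)\big).$$
A letter of law $p_j$ has a vector of law $\sum_lT_{jl}Q_l^{U\setminus F}$, up to total variation $o(1)$. Vertices with larger $k_u$ are controlled by the second claim of Lemma 5.3.

Consequently, $Q^U$ is within $Ce^{-c\ell}+o(1)$ of the average of $\mathcal TQ^{U\setminus F}$ over the folds. By (7.4) and induction, all these families are good, and at level $t$,
$$W(Q^U,Q^{(t)})\le2^{1-t}+Ce^{-c\ell}+o(1).$$
At level $\ell-1$, the right side is at most $w=Ce^{-c\ell}+o(1)$.

We now bound $\mathcal R_k(p)$ for $k\le\ell+K$ by exhibiting a rule. Compute $\xi=\mathrm{BP}_{g(k)}$ from the vectors of the $k$ letters. Choose label $i$ with probability proportional to $e^{s\xi_i}$.

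With inputs from $Q^{(\ell-1)}$, the vector $\xi$ is the exact posterior of the root of the tree. The total error of the rule is then at most $\mathcal R^{(\ell)}+n\log K/s$. The rule is $Cs$-Lipschitz in $\xi$. By Lemma 6.3 with $\gamma=g(k)$, using the actual inputs adds at most $Cnsw+o(n)$. Take $s=w^{-1/2}$.

Finally, the terms with $k>\ell+K$ contribute at most $Cne^{-c\ell}$, by Lemma 5.2 and (6.1). ∎

*Proof of Lemma 5.5.* We first remove the minimum over renamings. Let $S$ contain each vertex independently with probability $1/\log n$. Rename a given estimator $\widehat\sigma$ so as to minimize its errors on the non-isolated vertices of $S$.

Apply Bernstein's inequality to each of the $K!$ renamings. W.o.p., the chosen one makes at most $(1+o(1))\operatorname{err}(\widehat\sigma)+\operatorname{plog}$ errors. It therefore suffices to bound from below the errors, without renaming, of estimators that also see the labels on $S$.

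Let $I$ be a set of $O(1)$ vertices, of degree at most $\log^2n$ each. Suppose that they are light and that the types outside $I$ are typical. Then the likelihood of the edges and non-edges meeting $I$ is
$$(1+o(1))\prod_{v\in I}e^{-\lambda_v}\prod_{\text{edges }vw\text{ meeting }I}\frac{D_vD_wB_{\sigma_v\sigma_w}}N.\tag{7.5}$$
The weights outside $I$ enter this product only through a factor that does not depend on the types in $I$.

For the first bound, take $I=\{u\}$ with $u\notin S$, and reveal all other types. Integrate (7.5) over $D_u$. If the labels of the neighbours of $u$ have counts $x$, the posterior weights of $\sigma_u$ are proportional to $(1+o(1))f_i(x)$. By (6.2), the pair $(\sigma_u,x)$ equals $(i,x)$ with probability $(1+o(1))f_i(x)/n$. Both statements hold up to the negligible terms from non-light weights. So $u$ is non-isolated and misclassified with probability at least $(1-o(1))\mathcal R/n-n^{-\omega(1)}$. Summing over $u$ proves the first bound.

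For the second bound, explore the graph from $u$ by the rule that defines $\mathcal R^{(\ell)}$, and let $I$ be the set of inner vertices. This set is determined by the graph and has size $O(1)$. With probability $1-o(1)$, it avoids $S$ and contains only light vertices.

Two given light vertices are adjacent, or have a common neighbour, with probability at most $n^{-1/2+o(1)}$. By Poisson approximation at each of the $O(1)$ steps, the explored labelled graph is within total variation $o(1)$ of the explored tree of Section 5.

Reveal all types outside $I$, and integrate (7.5) over the inner weights. Up to an expected total variation error $o(1)$, the posterior of the inner labels is proportional to
$$\prod_{v\in I}g_{\sigma_v}(\deg v)\,M_{\sigma_v}^{-\deg v}\prod_{\text{edges }vw\text{ meeting }I}B_{\sigma_v\sigma_w}.$$
By (5.2) and the definition of $T$, this is also the posterior in the tree. So $u$ is non-isolated and misclassified with probability at least $\mathcal R^{(\ell)}/n-o(1)$. ∎

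### 7.2 Exact recovery

*Proof of Theorem 3.2, sufficiency.* Assume that $\mathcal R\to0$. The graph on $V\setminus F$ is a DC-SBM whose weights are rescaled by $1-O(1/J)$. For $k\le\log^2n$, this changes $g_i(k)$ by a factor $1+o(1)$, up to negligible terms.

By (5.3), (5.5) and Markov's inequality, with probability $1-o(1)$ each of the $J$ calls makes at most $\sqrt\Lambda$ errors among vertices of degree at least $K-1$. The vertices of smaller degree have expected total weight at most $Ne^{-c\sqrt{\log n}}$.

Hence, with probability $1-o(1)$, the following hold for all folds.

- The renaming is consistent across folds.
- The wrong labels have total weight $O(N/J)$, and $\widehat T=T+O(1/J)$.
- For $k_1\le k\le\log^2n$,
$$g_i(k)/2-2\sqrt\Lambda\le\widehat n_i(k)\le2g_i(k)+2\sqrt\Lambda.\tag{7.6}$$

For (7.6), the true counts concentrate by Finner's inequality given the types, and by Bernstein's inequality over the types.

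The last two properties concern only the types and the call on $V\setminus F$. Restricted to them, by (6.2), the expected number of vertices of community $i$ that see counts $x$ in Step 3 is at most $2f_i(x)+n^{-\omega(1)}$, for $|x|\le\log^2n$. Write $k=|x|$.

*Large degrees, $k>\log^2n$.* W.o.p., $x/k=T_i+o(1)$. The true label then has a log-likelihood advantage of at least $ck$. This exceeds $\log(n\Lambda)$, the largest possible effect of $\widehat g$.

*Intermediate degrees, $k_1\le k\le\log^2n$.* By (7.6), $\widehat g_j(k)\le3g_j(k)+1/\Lambda$. So an error from $i$ to $j$ requires
$$\widehat g_i(k)\operatorname{Mu}(x;T_i)\le Cf_j(x)+C\Lambda^{-1}\operatorname{Mu}(x;T_j).\tag{7.7}$$

Suppose first that $g_i(k)>3\Lambda$. Then $\widehat g_i(k)\ge g_i(k)/3$, and (7.7) implies
$$f_i(x)\le C\min(f_i(x),f_j(x))+C\Lambda^{-1}\operatorname{Mu}(x;T_j).$$
By (6.1), the sum of $f_i(x)$ over all such $x$ is at most $C\mathcal R+o(1)$.

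Suppose next that $g_i(k)\le3\Lambda$. The vectors with $\|x-kT_i\|_\infty>k^{2/3}$ contribute at most $\sum_{k\ge k_1}C\Lambda e^{-ck^{1/3}}=o(1)$. For the others, $\operatorname{Mu}(x;T_j)\le e^{-ck}\operatorname{Mu}(x;T_i)$. Since $\widehat g_i(k)\ge1/\Lambda$, inequality (7.7) forces $f_j(x)\ge c\Lambda^{-2}f_i(x)$.

Choose labels $a,a'$ with $T_{ja}\ge T_{ia}+c$ and $T_{ja'}\le T_{ia'}$. Put $x'=x+s(e_a-e_{a'})$, where $s=\lceil C\log\Lambda\rceil$. This shift multiplies $f_j/f_i$ by at least $(1+c)^s$, so $f_j(x')\ge f_i(x')$. On the other hand,
$$f_i(x')=f_i(x)\big(1+O(k^{-1/3})\big)^s=(1+o(1))f_i(x).$$
The shift is injective. By (6.1), the sum of $f_i(x)$ over these vectors is at most $2\mathcal R$.

*Small degrees, $k<k_1$.* A community with $g_i(k)<1/\Lambda$ for all $k<k_1$ contains $o(1)$ such vertices in expectation. Suppose instead that $g_i(k)\ge1/\Lambda$ for some $k<k_1$. The lower bound on the weights gives
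$$g_i(2k_1)\ge g_i(k)\Big(\frac{c\sqrt{\log n}}{2k_1}\Big)^{k_1}\ge e^{ck_1\log\log n}.$$
For $j\ne i$, (6.1) gives $\mathcal R\ge\min\big(e^{-Ck_1}g_i(2k_1),\,g_j(2k_1)\big)$. Hence $g_j(2k_1)\to0$. By (7.6), label $i$ maximizes $\widehat n_i(2k_1)$, so these vertices are labelled correctly.

Thus the probability of any error tends to zero. ∎

*Proof of necessity.* Pass to a subsequence on which $\mathcal R\ge\rho>0$. Let $Z_u$ count the true labels of the neighbours of $u$. Call $u$ *ambiguous* if $|Z_u|\le\log^2n$ and
$$f_j(Z_u)\ge f_{\sigma_u}(Z_u)\ge1/n\quad\text{for some }j\ne\sigma_u.$$

Let $b_u$ be the probability of this event when $Z_u$ has independent Poisson coordinates with means $\lambda_uT_{\sigma_u}$. The $b_u$ are independent, lie in $[0,1]$, and satisfy $\sum_u\mathbb Eb_u\ge\mathcal R-o(1)$. Each edge affects only two of the vectors $Z_u$. By (6.2) and Finner's inequality,
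$$\mathbb P(\text{no ambiguous vertex})\le\mathbb E\exp\Big(-\tfrac13\sum_ub_u\Big)+o(1)\le e^{-\rho/4}+o(1).$$

With probability $1-o(1)$, the conditional probability that the types are typical, given $(A,\sigma)$, is $1-o(1)$. Suppose that this holds and that $u$ is ambiguous. Let $\sigma'$ be obtained by changing the label of $u$ to $j$. Integrating (7.5) with $I=\{u\}$ gives
$$\mathbb P(\sigma'\mid A)\ge\tfrac12\mathbb P(\sigma\mid A).$$
The labelling $\sigma'$ is not a renaming of $\sigma$, because every community has more than one vertex.

Let $[\sigma]$ be the set of renamings of $\sigma$. For any $\delta>0$, we have $\mathbb P(\sigma\mid A)\ge\delta\,\mathbb P([\sigma]\mid A)$ outside an event of probability at most $K!\,\delta$. Fix a small $\delta$. Then, with probability bounded away from zero,
$$\mathbb P([\sigma]\mid A)\le(1+\delta/2)^{-1}.$$
Exact recovery would force $\mathbb P([\sigma]\mid A)\to1$ in probability. So it is impossible. ∎

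### 7.3 Singular block matrices

*Proof of Theorem 3.3.* Define $M$ and $T$ from $B$ and $\pi$. Choose $z\ne0$ with $\sum_iz_iT_i=0$. Its entries sum to zero. After scaling, $z=z^+-z^-$, where $z^\pm$ are probability vectors with disjoint supports. Put $t_j=\sum_iz_i^+T_{ij}=\sum_iz_i^-T_{ij}$.

Under both laws, a vertex is *large* with probability $1/2$. A large vertex with label $i$ has weight $i\log^2n/M_i$. The label probabilities of large vertices are chosen to give weight shares $\pi$. The remaining vertices are *small*. Under $\nu^\pm$, a small vertex has a label $i$ of law $z^\pm$, and weight $n^{-3/4}/M_i$.

We claim that the joint law of the graph and the labels of the large vertices is the same under $\nu^+$ and $\nu^-$, up to total variation $o(1)$.

- The two values of $N$ differ by a relative amount $O(n^{-3/4})$. For the edges between large vertices, this gives a squared Hellinger distance $O(Nn^{-3/2})=o(1)$.
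- With probability $1-o(1)$, every small vertex is isolated or is a leaf attached to a large vertex.
- A small vertex is joined to a given large vertex $v$ of label $j$ with probability $n^{-3/4}D_vt_j/(N\pi_j)$. This expression is the same under both laws.

There are about $m=n^{1/4}/2$ leaves. Given the graph and the labels of the large vertices, a leaf attached to community $j$ has label $i$ with probability $z_i^\pm T_{ij}/t_j+o(1)$.

Put $a_j^\pm=\max_iz_i^\pm T_{ij}>0$. The oracle reads the labels of the large vertices from their degrees. Hence
$$\mathrm{OPT}^\pm\le m\Big(1-\sum_ja_j^\pm+o(1)\Big).$$

Now consider any estimator. We may assume that its expected error is at most $2m$ under both laws. Then, with probability $1-o(1)$, its optimal renaming is determined by the large vertices.

The supports of $z^\pm$ are disjoint, so a label given to a leaf can be correct under at most one of the laws. The two expected errors therefore sum to at least
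$$m\Big(2-\sum_j\max(a_j^+,a_j^-)-o(1)\Big).$$
This exceeds $\mathrm{OPT}^++\mathrm{OPT}^-$ by at least $m\big(\sum_j\min(a_j^+,a_j^-)-o(1)\big)$. ∎

## 8 Future research

### 8.1 Small average degree

The constant $d_0$ grows as the rows of $T$ approach each other. For two communities, it would be interesting to know for which weight laws the oracle can be matched in polynomial time at every average degree.

### 8.2 Vanishing signal

If the rows of $T$ coincide, the graph is also a one-community DC-SBM, so the communities cannot be learned from it. We have not determined how fast the rows may merge while the oracle can still be matched.

### 8.3 The additive term

The exponent $b$ in Theorem 3.1 is large, because (3.1) treats every count vector separately. A smoother estimator might reduce the additive term to a constant.
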